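\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{\Large Stability of a characterization of the Cauchy family\\ on the complex space}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A distribution on $\C^p$ that charges no complex hyperplane is known to be Cauchy if each of its projective images is also an affine image.
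It is proved that, if this holds up to an error $\eps$ in total variation, then the distribution lies within $C_p\eps$ of the Cauchy family.
The linear rate is optimal.
Finite mixtures of Cauchy distributions show that $C_p\geq\sqrt p/200$ and that no stability estimate holds uniformly in $p$.
\end{abstract}

\section{Introduction}

Several Cauchy families are determined by the invariance of their type.
\citet{kni} proved this for the real line and linear fractional maps.
\citet{km} and \citet{ds87} treated projective maps of $\R^p$, and \citet{ds88} conformal maps.
\citet{kat} considered the affine images of
$$
\gamma(dz)=\pi^{-p}\,p!\,(1+\|z\|^2)^{-(p+1)}dz,\qquad z\in\C^p,
$$
which are the Cauchy distributions on $\C^p$.
They proved that, among distributions charging no complex hyperplane, only these have the property that every projective image is an affine image.

In this paper we ask how far the equality in their hypothesis can be relaxed.
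For the same class of distributions we prove a lower bound: if $\mu$ is at total variation distance $D$ from the Cauchy family, then the supremum of the distances from a projective image of $\mu$ to the set of its affine images is at least $D/C_p$.
No density or moment is assumed, and the bound is sharp up to the constant.
We then construct distributions whose distance from the Cauchy family tends to one as $p\to\infty$, while this supremum tends to zero.
Thus the characterization is stable in every dimension, but not uniformly so.
To our knowledge, stability has not previously been established for any of the characterizations above.

Section 2 introduces the quantities to be compared, and Section 3 contains the theorems and their proofs.
Related work and the limits of the results are discussed in Section 4.

\section{A measure of non-invariance}

Put $n=p+1$ and let $\PP$ be the space of lines in $\C^n$, represented by unit vectors.
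We identify $z\in\C^p$ with the line through $(z',1)'$, so that $\C^p$ is the complement of a hyperplane $H_\infty$.
Let $G$ be $\mathrm{GL}(n,\C)$ modulo scalars.
It acts on $\C^p$ by the maps $z\mapsto(az+b)/(cz+d)$, and the affine group $\A$ is the stabilizer of $H_\infty$.
The image of the unitary group in $G$ is denoted by $\U$; note that $G=\A\U$.
The image of a measure $\mu$ under $g$ is written $g\cdot\mu$.

The measure $\gamma$ is the $\U$-invariant probability on $\PP$.
For a positive definite Hermitian matrix $B$, the Gaussian integral in polar coordinates gives
\begin{equation}
\int(x^*Bx)^{-n}\gamma(dx)=1/\det B. \label{eq:det}
\end{equation}
The Cauchy distributions are the measures $\gamma_B(dx)=(x^*Bx)^{-n}\gamma(dx)$ with $\det B=1$.
Here $\gamma_B$ is the law of the line through a circular complex normal vector with covariance $B^{-1}$.
These measures form a single orbit under $\A$ and under $G$.

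Let $\mathcal M_p$ be the set of probability measures on $\C^p$ that vanish on every complex affine hyperplane, and let $d(\mu,\nu)=\sup_X|\mu(X)-\nu(X)|$.
For $\mu\in\mathcal M_p$ define
$$
D(\mu)=\inf_B d(\mu,\gamma_B),\qquad
\delta(\mu)=\sup_{g\in G}\,\inf_{a\in\A}d(g\cdot\mu,a\cdot\mu).
$$
Then $D(g\cdot\mu)=D(\mu)$ for all $g\in G$.
We also use the unitary version
$$
\delta_\U(\mu)=\sup_{g\in\U}\,\inf_{a\in\A\cap\U}d(g\cdot\mu,a\cdot\mu).
$$
Since $d$ is $G$-invariant and $G=\A\U$, we have $\delta\leq\delta_\U$.

Let $X(x,r)=\{y\in\PP\,;\,\|x\wedge y\|\leq r\}$.
This ball has $\gamma$-measure $r^{2p}$ for $r\leq1$.
For any probability measure $\nu$ on $\PP$, the function
\begin{equation}
f_{\nu,r}(x)=r^{-2p}\,\nu(X(x,r)) \label{eq:smooth}
\end{equation}
is a probability density with respect to $\gamma$, and $f_{\nu,r}\gamma\to\nu$ weakly as $r\to0$.
Recall that $d$ is lower semicontinuous under weak convergence.

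\section{Main results and their proofs}

\begin{thm}\label{thm:stab}
For each $p\geq1$ there is a finite constant $C_p$ such that
$$
\tfrac12\,\delta(\mu)\leq D(\mu)\leq C_p\,\delta(\mu)\qquad\mbox{for all }\mu\in\mathcal M_p.
$$
\end{thm}

Since $D$ takes arbitrarily small positive values, the first inequality shows that the rate in the second cannot be improved.
The next theorem concerns the constant.

\begin{thm}\label{thm:dim}
{\rm(i)} For all integers $p\geq1$ and $M\geq3$ there is a mixture $\mu$ of $M$ Cauchy distributions on $\C^p$, each symmetric about the origin, such that
$$
D(\mu)\geq1-\frac2M,\qquad \delta(\mu)\leq\delta_\U(\mu)\leq20M\sqrt{\frac{\log M}{p}}.
$$
{\rm(ii)} There is an absolute constant $C_0$ such that $D(\mu)\leq C_0\sqrt p\,\delta_\U(\mu)$ for every $p$ and every $\mu\in\mathcal M_p$ that is symmetric about the origin.
\end{thm}

Taking $M=3$ gives $C_p\geq\sqrt p/200$.
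Taking $M=\lfloor p^{1/4}\rfloor$ gives $\delta(\mu)\to0$ and $D(\mu)\to1$.
For symmetric distributions and $\delta_\U$, the two parts show that the best constant has exact order $\sqrt p$.

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Given $g$ and $B$, choose $a\in\A$ with $g\cdot\gamma_B=a\cdot\gamma_B$.
Then $d(g\cdot\mu,a\cdot\mu)\leq2d(\mu,\gamma_B)$, which proves the first inequality.

For the second, we show that the approximate symmetries of $\mu$ are nearly unitary in suitable coordinates.
They need not form a group, and total variation is not continuous under small displacements, so uniqueness of the invariant measure cannot be applied to them.
We prove a uniform spectral gap instead.
Below, $c$ and $C$ are positive constants that may change from line to line.

\medskip
\noindent[Normalization]
There is $h\in G$ such that $\nu=h\cdot\mu$ satisfies
\begin{equation}
\int xx^*\,\nu(dx)=I/n. \label{eq:bal}
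\end{equation}
This is the normalization of \citet{tyl}, and we recall the argument.
By compactness there is $c\in(0,1)$ with $\mu\{|x^*v|\leq c\}\leq1/(2n)$ for all unit vectors $v$.
For $h\in\mathrm{SL}(n,\C)$ we have $\|hx\|\geq\|h\|^{-p}$, and $\|hx\|\geq\|h\||x^*v|$ if $v$ is a leading right singular vector.
Hence $\int\log\|hx\|\,\mu(dx)\geq\frac12\log\|h\|+\log c$.
The integral therefore attains its minimum, and differentiation at the minimum gives (\ref{eq:bal}).

Fix $\eps>2\delta(\mu)$ and consider the closed set
$$
S=\{g\in G\,;\,d(g\cdot\nu,\nu)\leq\eps\}.
$$
If $g$ sends a given hyperplane to $H_\infty$, then so does $a^{-1}g$ for every $a\in\A$, and $d(a^{-1}g\cdot\mu,\mu)<\eps/2$ for some $a$.
Composing one such map with the inverse of another and conjugating by $h$, we see that any hyperplane is sent to any other by an element of $S$.

Let $G_\eta$ consist of the elements of $G$ whose representatives of determinant one have all singular values in $[e^{-\eta},e^\eta]$.
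This set is compact, $G_\eta^{-1}=G_\eta$, and $G_\eta G_{\eta'}\subset G_{\eta+\eta'}$.

\begin{lem}\label{lem:near}
There are $\eps_0>0$ and $C$, depending only on $p$, such that $S\subset G_{C\eps}$ if $\eps\leq\eps_0$.
\end{lem}

\begin{proof}
Write $g\in S$ as $uP$, with $u$ unitary and $P$ positive definite.
Choose an orthonormal basis $e_1,\ldots,e_n$ in which $P$ is diagonal with entries $\sigma_1\geq\cdots\geq\sigma_n$.
Put $y=Px/\|Px\|$ and $t_k(x)=|x_1|^2+\cdots+|x_k|^2$ for $1\leq k<n$.
With $t=t_k(x)$ and $\beta_k=\sigma_{k+1}^2/\sigma_k^2$,
\begin{equation}
t_k(y)-t_k(x)\geq\frac{t}{t+\beta_k(1-t)}-t\geq(1-\beta_k)\,t(1-t)\geq0. \label{eq:maj}
\end{equation}
When $x$ has law $\nu$, the law of $y$ is within $\eps$ of $u^{-1}\cdot\nu$, which also satisfies (\ref{eq:bal}).
So the left side of (\ref{eq:maj}) has $\nu$-integral at most $\eps$.
As in \citet{hm}, since $y_i$ is a positive multiple of $x_i$,
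$$
\|y-x\|^2\leq\sum_i\big||y_i|^2-|x_i|^2\big|\leq2\sum_{k<n}\{t_k(y)-t_k(x)\}.
$$
Consequently
\begin{equation}
\int\Big\|\frac{gx}{\|gx\|}-ux\Big\|\,\nu(dx)\leq\sqrt{2n\eps}. \label{eq:close}
\end{equation}

Let $\psi(v)=\int|x^*v|\,\nu(dx)$.
As $\nu$ charges no hyperplane, $\psi$ is differentiable at $v\neq0$, with gradient
$$
\Psi(v)=\int x\,\frac{x^*v}{|x^*v|}\,\nu(dx).
$$
Replacing $\nu$ by $g\cdot\nu$ in this integral and using (\ref{eq:close}), we get
$$
\|\Psi(v)-u\Psi(g^*v)\|\leq\theta:=2\eps+\sqrt{2n\eps}.
$$
Now $\|\Psi(v)\|$ depends only on the line through $v$, and $g^*v$ runs through all lines as $g$ runs through $S$.
Thus $\|\Psi\|$ has oscillation at most $\theta$.
At an extremum of $\psi$ on the unit sphere, $\Psi(v)=\psi(v)v$.
The extreme values therefore satisfy $\psi_+-\psi_-\leq\theta$, and $\psi_-\geq1/n$ by (\ref{eq:bal}).

Finally,
$$
|x_1+x_n|\geq|x_1|+|x_n|-2\{t_k(x)(1-t_k(x))\}^{1/4}.
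$$
Integration and Jensen's inequality give, for small $\eps_0$,
$$
2\Big\{\int t_k(1-t_k)\,d\nu\Big\}^{1/4}\geq2\psi_--\sqrt2\,\psi_+\geq\frac1{2n}.
$$
Then (\ref{eq:maj}) yields $1-\beta_k\leq(4n)^4\eps$ for every $k$, and the lemma follows.
\end{proof}

\noindent[Small transformations]
We next show that products of bounded length can supply transformations of any prescribed small size.
Regard $\fg=\mathfrak{sl}(n,\C)$ as a real Lie algebra of dimension $q=2(n^2-1)$, with inner product $\mathrm{Re}\tr(Y^*Y')$.
In this part, an element of $G$ is identified with the real $q\times q$ matrix of its adjoint action on $\fg$, and distances in $G$ are measured in the operator norm.
Let $K$ be a closed connected subgroup of $\U$ that is transitive on $\PP$, and let $\fk$ be its Lie algebra.

\begin{lem}\label{lem:lie}
The group $K$ fixes no non-zero element of $\fg$.
Every non-zero $K$-invariant real Lie subalgebra $\fh$ of $\fg$ contains $\fk$.
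\end{lem}

\begin{proof}
We claim that a non-zero $K$-invariant real subspace $\mathfrak a$ of $\fg$ has zero centralizer in $\fg$.
Let $\mathcal A$ be the unital complex algebra of $n\times n$ matrices generated by $\mathfrak a$.
By transitivity, $s=\dim\mathcal Ax$ is the same for all $x\neq0$, so every $\mathcal Ax$ is a simple module.
Also $s\geq2$, since $\mathfrak a$ contains a non-scalar matrix.
If $s<n$, take two distinct simple submodules $V_1,V_2$.
For any non-zero $x_i\in V_i$, the module $\mathcal A(x_1+x_2)$ is the graph of an isomorphism sending $x_1$ to $x_2$.
This is impossible, because all such isomorphisms are proportional by Schur's lemma.
Hence $\C^n$ is simple, and Schur's lemma proves the claim.

The first assertion follows on taking $\mathfrak a=\R Y$ for a fixed vector $Y$.
For the second, the ideals of the Lie algebra $\fk+\fh$ are $K$-invariant.
So no two non-zero ideals, equal or distinct, commute.
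Hence $\fk+\fh$ is semisimple, and then simple.
It therefore equals its ideal $\fh$.
\end{proof}

Fix a non-principal ultrafilter on $\mathbb N$.
Limits in $j$, and the phrase `almost all $j$', refer to this ultrafilter.
We write $E^k$ for the set of products of $k$ elements of $E$.

\begin{lem}\label{lem:scale}
Let $E_j=E_j^{-1}$ be compact subsets of $G_1$ containing $I$.
Assume that
\begin{enumerate}
\item[\rm(a)] every element of $K$ is the limit of a sequence $a_j\in E_j$;
\item[\rm(b)] $E_j$ carries a probability measure that gives mass at most $Cr$ to every ball of radius $r>0$, with $C$ independent of $j$ and $r$.
\end{enumerate}
Then, for any positive $r_j\to0$ and any $Y\in\fk$, there are an integer $k$ and $Y_j\to Y$ in $\fg$ such that $\exp(r_jY_j)\in E_j^k$ for almost all $j$.
\end{lem}

\begin{proof}
Constants in this proof are independent of $j$.
In the ultrapower of $\R$, let $\OO$ be the ring of bounded sequences and $\fm$ the ideal of infinitesimals, that is, of sequences with limit zero.
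Then $\OO$ is a local ring, and the limit map $\st$ identifies $\OO/\fm$ with $\R$.
Let $E$ be the ultraproduct of the $E_j$, and let $\Gamma=\bigcup_{k\in\mathbb N}E^k$, a group of matrices over $\OO$.
Let $R$ be the $\mathbb Z$-span of $\Gamma$ and $\widehat R$ its $\OO$-span.
Both are rings.
Steps 1--5 prove that $R=\widehat R$, and Step 6 deduces the lemma.

\smallskip
\noindent\textit{Step 1: coordinates.}
We use the following result of \citet[Theorem 3.4]{pro}.
There is $k_0=k_0(q)$ such that a product of $k_0+1$ matrices of size $q$ is, identically, a linear combination of words of length at most $k_0$ in these matrices, whose coefficients are polynomials in traces of words.

Choose from $E_j^{k_0}$ a basis of its real span that has maximal volume.
By Cramer's rule, the elements of $E_j^{k_0}$ have coordinates in $[-1,1]$.
By Procesi's result, for each $k$ the elements of $E_j^k$ lie in this span and have coordinates bounded independently of $j$.
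The dimension $N$ of the span is the same for almost all $j$, and we identify the span with $\R^N$.
The chosen bases define an $\OO$-basis $b_1,\ldots,b_N\in\Gamma$ of $\widehat R$.
The Euclidean product and norm in these coordinates are written $\langle\cdot,\cdot\rangle$ and $|\cdot|$.

\smallskip
\noindent\textit{Step 2: separation.}
Put $\kappa=q^3+1$.
We show that there is a real $u_0>0$ such that, for almost all $j$,
\begin{equation}
\max_{i,l}|\langle\xi,b_i(a-a')b_l\rangle|\geq\|a-a'\|^{\kappa}|\xi| \label{eq:sep}
\end{equation}
whenever $\xi\in\R^N$, $a,a'\in E_j$ and $\|a-a'\|\leq u_0$.

Otherwise, choosing counterexamples with $\|a-a'\|$ within $1/j$ of its infimum, we obtain $a,a'\in E$ that violate (\ref{eq:sep}) and for which $u=\|a-a'\|$ is a non-zero infinitesimal.
Let $\mathcal I$ be the two-sided ideal of $\widehat R$ generated by $a-a'$, and put $Z=(a'^{-1}a-I)/u$.
Then $\st Z=\ad Y_0$ for some $Y_0\neq0$.

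By Lemma \ref{lem:lie}, the Lie algebra generated by the orbit $KY_0$ contains $\fk$.
So the associative algebra spanned by the non-empty products of the matrices $\ad(kY_0)$, $k\in K$, contains $\sum_i(\ad Y^{(i)})^2$, where $(Y^{(i)})$ is a basis of $\fk$.
This sum is invertible, because the $\ad Y^{(i)}$ are skew-symmetric and have no common kernel by Lemma \ref{lem:lie}.
Products of at most $q^2$ factors suffice to span the algebra.
By (a), there is thus a real combination $T$ of products of between $1$ and $q^2$ $\Gamma$-conjugates of $Z$ such that $\det T$ is a unit of $\OO$.

We have $u^{q^2}T\in\mathcal I$, so the Cayley--Hamilton theorem gives $u^{q^3}I\in\mathcal I$.
Hence each $u^{q^3}b_k$ is an $\OO$-combination of the $b_i(a-a')b_l$.
The left side of (\ref{eq:sep}) is then at least $cu^{q^3}|\xi|$ with a real $c>0$, a contradiction.

\smallskip
\noindent\textit{Step 3: there are $t_1,\ldots,t_m\in\OO$ with $\widehat R=t_1R+\cdots+t_mR$.}
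Condition the measure in (b) on a set of diameter at most $u_0$ and mass at least $c$.
Let $a,a',a_1,\ldots,a_s$ be independent with the resulting law.
For $t\in[-1,1]^{sN^2}$, let $\chi_t$ be the characteristic function of the bounded random vector
$$
Z_t=\sum_{k=1}^s\sum_{i,l}t_{kil}\,b_ia_kb_l\in\R^N.
$$
If $t$ is uniformly distributed and $\mathrm{sinc}\,x=(\sin x)/x$, then
$$
\EE_t|\chi_t(\xi)|^2=\Big\{\EE\prod_{i,l}\mathrm{sinc}\,\langle\xi,b_i(a-a')b_l\rangle\Big\}^s\leq C(1+|\xi|)^{-s/(\kappa+1)}.
$$
Indeed, put $r=|\xi|^{-1/(\kappa+1)}$.
The event $\|a-a'\|\leq r$ has probability at most $Cr$, and off this event the product has modulus at most $r$ by (\ref{eq:sep}).

Take $s>2(\kappa+1)(N+1)$.
By the Cauchy--Schwarz inequality there is $t=t(j)$ with $\int(1+|\xi|)|\chi_t(\xi)|\,d\xi\leq C$.
Then $Z_t$ has a density whose Lipschitz constant and support are bounded independently of $j$.
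Such a density is positive on a ball of radius $c$.
The set of values of $Z_t$, as the $a_k$ range over $E_j$, is compact and hence contains this ball.
Let $t_1,\ldots,t_m\in\OO$ be the components of the sequence $t(j)$.
Taking differences, we find that the additive group $\sum t_iR$ contains all $T\in\widehat R$ with $|T|<c$.
It is therefore all of $\widehat R$.

\smallskip
\noindent\textit{Step 4: $R+\fm\widehat R=\widehat R$.}
First, the ring $\st R$ contains $\R I$.
To see this, let $W$ be the span of the tangent spaces of the matrix group $K$.
Since $K$ is connected, $K-I\subset W$.
For large $l$, the map $(k_1,\ldots,k_l)\mapsto\sum(k_i-I)$ into $W$ is a submersion at some point.
As $K\subset\st R$, it follows that $W\subset\st R$.
By Lemma \ref{lem:lie}, the Haar integral $\int_K(k-I)\,dk$ equals $-I$, so $I\in W$.

Let $\overline R=\widehat R/\fm\widehat R$, a real algebra of dimension $N$, and let $R_0$ be the image of $R$ in it.
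The subring $R_0$ spans $\overline R$.
It is $\sigma$-compact, because for each $k$ the limits of the coordinates of sums of $k$ elements of $\pm E_j^k$ form a compact set.
Let $J$ be the kernel of the homomorphism from $\overline R$ to the real $q\times q$ matrices induced by $\st$.
Each element of $J$ is nilpotent by the Cayley--Hamilton theorem, so $J$ is a nilpotent ideal.
Since $\R I\subset\st R$, we have $R_0+J=\overline R$.

Let $R_1$ be the image of $R_0$ in $\overline R/J^2$.
Every real scalar is congruent modulo $J$ to an element of $R_0$, so $W_1=R_1\cap(J/J^2)$ is a real subspace.
The subgroup $R_1/W_1$ of the vector space $(\overline R/J^2)/W_1$ projects bijectively onto $\overline R/J$.
The inverse map is additive and has a $\sigma$-compact graph.
It is thus Borel measurable, and hence linear.
So $R_1$ is a subspace, and $R_0+J^2=\overline R$ because $R_1$ spans.
It follows that $J=(R_0\cap J)+J^2$, and then that $J^i\subset R_0+J^{i+1}$ for all $i\geq1$.
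Nilpotency gives $R_0=\overline R$.

\smallskip
\noindent\textit{Step 5: $R=\widehat R$.}
Suppose not.
By Step 3, the left $R$-module $\widehat R$ is finitely generated, so it has a maximal proper submodule $L\supset R$.
The set
$$
L_0=\{T\in\widehat R\,;\,t_iT\in L\mbox{ for all }i\}=\{T\in\widehat R\,;\,\widehat RT\subset L\}
$$
is a left ideal of $\widehat R$ contained in $L$.
The map $T\mapsto(t_iT)_i$ embeds the $R$-module $P=\widehat R/L_0$ in $(\widehat R/L)^m$, so $P$ has length at most $m$.
For $u\in\fm$ we therefore have $u^mP=u^{m+1}P$.
Since $u^mP$ is finitely generated over $\OO$, Nakayama's lemma gives $u^mP=0$.
Every positive infinitesimal is the $m$th power of an infinitesimal, so $\fm P=0$.
Thus $L\supset R+\fm\widehat R$, contrary to Step 4.

\smallskip
\noindent\textit{Step 6: return to the group.}
For a positive infinitesimal $r$, let
$$
V(r)=\{\st Z\,;\,Z\in\OO\otimes\fg,\ \exp(rZ)\in\Gamma\}.
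$$
This is a $K$-invariant additive subgroup of $\fg$, and group commutators give $[V(r),V(r)]\subset V(r^2)$.
By Step 5, for every $s\in\OO$ the matrix $sI$ is a finite sum $\sum\pm g_i$ with $g_i\in\Gamma$.
With the same signs,
$$
\prod_ig_i\exp(\pm rZ)g_i^{-1}=\exp\{srZ+O(r^2)\}.
$$
Hence $V(r)$ is a real subspace, and $V(r)\subset V(sr)$ for $r^{1/2}\leq s\leq1$.
By iteration, $V(r)\subset V(r')$ whenever $r^k\leq r'\leq r$ for some $k\in\mathbb N$.

Now take $r=(r_j)$.
The subspaces $V(r^t)$ increase with the real number $t>0$.
For all small $t$ they are therefore equal to one subspace $\fh$, which is a $K$-invariant Lie subalgebra.
The set $G_1$ is covered by $Cr_j^{-tq}$ balls of radius $r_j^t$.
One of them has mass at least $cr_j^{tq}$, so by (b) it contains two points of $E_j$ at distance at least $cr_j^{tq}$.
Thus $V(u)\neq0$ for some $u$ with $r^{t(q+1)}\leq u\leq2r^t$, and so $V(r^{t(q+1)})\neq0$.
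Hence $\fh\neq0$.
Lemma \ref{lem:lie} gives $\fk\subset\fh\subset V(r)$, which is the assertion.
\end{proof}

\noindent[Spectral gap]
Norms of functions are taken with respect to $\gamma$.

\begin{lem}\label{lem:gap}
There are $\eta_0>0$ and $C$, depending only on $p$, with the following property.
If $\rho$ is a probability measure on $G_{\eta_0}$ under which the hyperplane $gH_\infty$ is uniformly distributed, then
$$
\Big\|f-\int f\,d\gamma\Big\|_2^2\leq C\int\|f\circ g-f\|_2^2\,\rho(dg),\qquad f\in L^2(\gamma).
$$
\end{lem}

\begin{proof}
Recall the decomposition $L^2(\gamma)=\bigoplus_{l\geq0}\mathcal H_l$ into eigenspaces of the Laplacian.
On $\mathcal H_l$ one has $\|\nabla f\|_2^2=4l(l+p)\|f\|_2^2$.
The space $\mathcal H_0\oplus\cdots\oplus\mathcal H_l$ consists of the functions $F(x,\bar x)/\|x\|^{2l}$ with $F$ a polynomial of bidegree $(l,l)$.

For $Y\in\fg$, let $\partial_Yf$ be the derivative of $f\circ e^{tY}$ at $t=0$.
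Then $\|\partial_Yf\|_2\leq C\|Y\|\|\nabla f\|_2$.
The Jacobian of $e^{tY}$ is $\|e^{tY}x\|^{-2n}$, so the adjoint of $\partial_Y$ is $-\partial_Y+2n\,\mathrm{Re}(x^*Yx)$.
Both operators raise the degree $l$ by at most one.
Hence
\begin{equation}
\partial_Y\mathcal H_l\subset\mathcal H_{l-1}\oplus\mathcal H_l\oplus\mathcal H_{l+1}. \label{eq:tri}
\end{equation}

For $m\geq0$, put $\phi_m(l)=\cos\{\frac\pi2(\log_2l-m)\}$ if $2^{m-1}\leq l\leq2^{m+1}$, and $\phi_m(l)=0$ otherwise.
Let $\Phi_m$ act on $\mathcal H_l$ as multiplication by $\phi_m(l)$.
The $\ell^2$-valued function $\Phi f=(\Phi_mf)_m$ satisfies $\|\Phi f\|_2=\|f-\int f\,d\gamma\|_2$.
The sequence $(\phi_m(l+1)-\phi_m(l))_m$ has $\ell^2$ norm at most $C/(l+1)$.
Together with (\ref{eq:tri}), this gives $\|\Phi\partial_Y-\partial_Y\Phi\|\leq C\|Y\|$.
Composition with elements of $G_1$ is uniformly bounded on $L^2$, and $\Phi$ commutes with $\U$.
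Write $g=ue^Y$ in polar form and integrate the derivative of $\Phi(f\circ ue^{tY})\circ e^{(1-t)Y}$ over $0\leq t\leq1$.
For smooth $f$, and then for all $f$ by density, we get
\begin{equation}
\|\Phi(f\circ g)-(\Phi f)\circ g\|_2\leq C\eta\|f\|_2,\qquad g\in G_\eta,\ \eta\leq1. \label{eq:comm}
\end{equation}

Suppose that the lemma is false.
Then there are measures $\rho_j$ on $G_{1/j}$ with $gH_\infty$ uniform, and functions $f_j$ of mean zero and norm one, such that
$$
\mathcal E_j(f_j):=\int\|f_j\circ g-f_j\|_2^2\,\rho_j(dg)\leq1/j.
$$
By (\ref{eq:comm}), $\sum_m\mathcal E_j(\Phi_mf_j)\leq C/j$, while $\sum_m\|\Phi_mf_j\|_2^2=1$.
So some normalized piece $h_j=\Phi_{m_j}f_j/\|\Phi_{m_j}f_j\|_2$ satisfies $\mathcal E_j(h_j)\leq C/j$.
Put $\lambda_j=2^{m_j}$.

By Markov's inequality, the compact set
$$
F_j=\{g\in G_{1/j}\,;\,\|h_j\circ g-h_j\|_2\leq j^{-1/4}\}
$$
has $\rho_j(F_j)\to1$.
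The limits of sequences from $F_j$ therefore lie in $\U$ and send $H_\infty$ to every hyperplane.
The closed group that they generate is transitive on $\PP$.
Since $\PP$ is connected, so is its identity component $K$.

Let $E_j=(F_j\cup F_j^{-1})^{\lfloor j^{1/8}\rfloor}\subset G_1$.
Telescoping gives
\begin{equation}
\sup_{g\in E_j^k}\|h_j\circ g-h_j\|_2\to0\qquad\mbox{for each fixed }k. \label{eq:inv}
\end{equation}
The set of limits of sequences from $E_j$ is closed and contains the group generated by the limits from $F_j$.
So (a) of Lemma \ref{lem:scale} holds.
Since $g\mapsto gH_\infty$ is Lipschitz on $G_1$, condition (b) holds for $\rho_j$ conditioned on $F_j$, after discarding finitely many $j$.

If $\lim\lambda_j<\infty$, then $h_j$ converges in a finite-dimensional space to a $K$-invariant function of mean zero and norm one.
This contradicts transitivity.

If $\lambda_j\to\infty$, apply Lemma \ref{lem:scale} to $Y\in\fk$ with $r_j=1/\lambda_j$.
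Taylor's formula and (\ref{eq:tri}) give
$$
\|h_j\circ\exp(Y_j/\lambda_j)-h_j-\lambda_j^{-1}\partial_{Y_j}h_j\|_2\leq C\|Y_j\|^2.
$$
By (\ref{eq:inv}), $\lim\lambda_j^{-1}\|\partial_Yh_j\|_2\leq C\|Y\|^2$, with $C$ independent of $Y$.
The left side is homogeneous of degree one in $Y$, so it vanishes.
A basis of $\fk$ spans every tangent space of $\PP$, and hence $\lambda_j^{-1}\|\nabla h_j\|_2\to0$.
This is impossible, since $h_j$ has norm one and involves only degrees $l\geq\lambda_j/2$.
\end{proof}

\noindent[Total variation]
Since $D\leq1$, we may assume that $\eps$ is so small that Lemma \ref{lem:near} gives $S\subset G_\eta$ with $\eta=C\eps\leq\min(\eta_0,1)$.
The continuous surjection $g\mapsto gH_\infty$ from the compact set $S$ has a Borel section.
Hence $S$ carries a measure $\rho$ as in Lemma \ref{lem:gap}.

Let $f$ be a probability density.
Apply Lemma \ref{lem:gap} to the indicator of $\{f>t\}$ and integrate over $t$.
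This gives
\begin{equation}
\|f-1\|_1\leq\iint|f(x)-f(y)|\,\gamma(dx)\gamma(dy)\leq C\int\|f\circ g-f\|_1\,\rho(dg). \label{eq:l1}
\end{equation}
Take $f=f_{\nu,r}$ from (\ref{eq:smooth}), with $r$ small.
For $g\in S$ the set $g^{-1}X(gx,r)$ lies between $X(x,e^{-4\eta}r)$ and $X(x,e^{4\eta}r)$.
With $\nu'=g^{-1}\cdot\nu$, it follows that
$$
r^{2p}|f(gx)-f(x)|\leq\nu'\{X(x,e^{4\eta}r)\setminus X(x,e^{-4\eta}r)\}+|\nu'-\nu|\{X(x,r)\}.
$$
Integration in $x$ gives $\|f\circ g-f\|_1\leq2\sinh(8p\eta)+2\eps\leq C\eps$.
By (\ref{eq:l1}), $d(f_{\nu,r}\gamma,\gamma)\leq C\eps$, where $C$ depends only on $p$.
Letting $r\to0$, we obtain $D(\mu)\leq d(\nu,\gamma)\leq C\eps$.
The theorem follows as $\eps$ decreases to $2\delta(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
For a unit vector $v$, let $r_v=I-2vv^*\in\U$.

\medskip
\noindent[Construction]
Put $m=\lfloor n/2\rfloor\geq p/2$.
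Let $Q$ be diagonal, with $m$ entries $1$, $m$ entries $-1$, and one entry $0$ if $n$ is odd.
Define $h>0$ by $\cosh(h/2)=M^{4/m}$, and set
$$
B_k=e^{khQ},\qquad\mu=\frac1M\sum_{k=1}^M\gamma_{B_k}.
$$
The $B_k$ are diagonal, so each component is symmetric about the origin.

For positive definite matrices of determinant one, let $\Lambda(B,B')=\log\det\{(B+B')/2\}$.
By (\ref{eq:det}),
$$
1-d(\gamma_B,\gamma_{B'})=\int\max(x^*Bx,x^*B'x)^{-n}\,\gamma(dx)\leq e^{-\Lambda(B,B')}.
$$
The function $\sqrt\Lambda$ is a metric \citep[Theorem 3.1]{sra}, and for $k\neq l$,
$$
\Lambda(B_k,B_l)\geq2m\log\cosh(h/2)=8\log M.
$$
So, for any $B$, at most one $k$ has $\Lambda(B,B_k)<2\log M$.
Therefore
$$
1-d(\mu,\gamma_B)\leq\sum_k\min\{1/M,\,1-d(\gamma_{B_k},\gamma_B)\}\leq\frac1M+\frac{M}{M^2},
$$
and $D(\mu)\geq1-2/M$.

Next put $\theta=M\sqrt{(\log M)/p}$.
We may assume $\theta\leq1/20$, since $\delta_\U\leq1$.
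Then $h^2/8\leq M^{8/p}-1\leq16(\log M)/p$, so $Mh\leq12\theta$.
The Kullback--Leibler divergence between the complex normal laws with covariances $r_vB_k^{-1}r_v$ and $B_k^{-1}$ is
$$
\tr(B_kr_vB_k^{-1}r_v)-n=4\{(v^*B_kv)(v^*B_k^{-1}v)-1\}\leq4\sinh^2(kh).
$$
Passing to lines does not increase total variation.
Pinsker's inequality thus gives, for every $v$,
$$
d(r_v\cdot\mu,\mu)\leq\sqrt2\sinh(12\theta)\leq20\theta.
$$
Any two hyperplanes are exchanged by some $r_v$.
Given $g\in\U$, choose $v$ with $r_vH_\infty=g^{-1}H_\infty$.
Then $a=gr_v\in\A\cap\U$ and $d(g\cdot\mu,a\cdot\mu)=d(\mu,r_v\cdot\mu)\leq20\theta$.
This proves (i).

\medskip
\noindent[Matching bound]
Here $c$ and $C$ are absolute constants.
The map $z\mapsto-z$ is $r_e$, where $e=(0,\ldots,0,1)'$.
Let $\eps>\delta_\U(\mu)$.
For each $v$ there is $g\in\U$ sending the line of $v$ to that of $e$, with $d(g\cdot\mu,\mu)\leq\eps$.
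Since $r_v=g^{-1}r_eg$ and $r_e\cdot\mu=\mu$, we have $d(r_v\cdot\mu,\mu)\leq2\eps$.
The smoothing (\ref{eq:smooth}) commutes with $\U$, so $f=f_{\mu,r}$ satisfies $\|f\circ r_v-f\|_1\leq4\eps$.

We adapt the subadditivity argument of \citet{ko}.
Let $(x,y)$ be a uniformly distributed orthonormal pair in $\C^n$, and put
$$
w(t)=\EE|f(x\cos t+y\sin t)-f(x)|.
$$
Rotation invariance of the pair shows that $w$ is even and subadditive.
Let $\alpha$ be independent of $(x,y)$, with density $2p\sin\alpha\cos^{2p-1}\alpha$ on $[0,\pi/2]$.
Then $\sin^2\alpha$ has the Beta$(1,p)$ law, so the line through $v=x\sin\alpha-y\cos\alpha$ is uniform and independent of $x$.
Also $r_vx=x\cos2\alpha+y\sin2\alpha$.
Hence $\EE\,w(2\alpha)\leq4\eps$.

Put $\tau=1/(3\sqrt p)$.
The density of $\alpha$ is at least $c/\tau$ on $[\tau,3\tau]$, so $\int_{2\tau}^{6\tau}w\leq C\tau\eps$.
Averaging $w(t)\leq w(s+t)+w(s)$ over $s\in[2\tau,4\tau]$ gives $w\leq C\eps$ on $[0,2\tau]$.
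Subadditivity then gives $w\leq C\sqrt p\,\eps$ on $[0,\pi/2]$.
Finally,
$$
\|f-1\|_1\leq\EE|f(v)-f(x)|=\EE\,w(\pi/2-\alpha)\leq C\sqrt p\,\eps.
$$
Letting $r\to0$ and $\eps\downarrow\delta_\U(\mu)$ proves (ii).
\end{proof}

\section{Relationships with existing results}

The hypothesis of \citet{kat} implies $\delta(\mu)=0$, and the Cauchy family is closed in total variation.
Theorem \ref{thm:stab} therefore contains their uniqueness result.
Their proof, which follows \citet{ds87}, rests on the compactness of the isotropy group and the uniqueness of Haar measure.
Lemmas \ref{lem:near} and \ref{lem:gap} replace these two steps.
The earlier stability results for the Cauchy law that we know of concern different characterizations, such as the equality in law of an observation and two sample means \citep{jb}.

Lemma \ref{lem:gap} is related to the spectral gap theorems of \citet{bg} and \citet{bs}.
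The latter show that a measure on a compact connected simple Lie group has a spectral gap exactly when it is almost Diophantine.
Our measure $\rho$ need not be carried by a compact group.
It may also lie arbitrarily close to $\U$ or to a smaller transitive subgroup, and the constant has to be uniform over all these possibilities.
The reduction to one frequency band follows an idea used for non-compact groups by \citet{by} and \citet{bis}.

Lemma \ref{lem:scale} is a sum-product statement.
The closest results are those of \citet{sax} on the growth of Hausdorff dimension under products, and of \citet{hs}, who use sums and products in the adjoint representation to generate small elements of a Lie group.
The plan of Steps 3--5, which introduce generic coefficients and then remove them, comes from the treatment of Borel subrings of $\R$ by \citet{em}.
The finite-length argument in Step 5 is a standard device for finite ring extensions \citep[cf.][]{fj}.

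Two questions are not settled here.
First, the proof of Theorem \ref{thm:stab} gives no explicit upper bound for $C_p$.
Theorem \ref{thm:dim} identifies the order $\sqrt p$ only for symmetric distributions and $\delta_\U$, and we do not know whether $C_p=O(\sqrt p)$.
Second, the proof does not cover the real family of \citet{km}.
Lemma \ref{lem:lie} fails over $\R$, as is seen from the rotation group of the real projective line, which fixes its own Lie algebra.

\end{document}
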